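# Principal component analysis at the Krylov rate from coarsely rounded vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for principal component analysis (PCA) spend most of their time applying a matrix and its transpose to vectors. Existing worst-case guarantees need these vectors to a precision that grows with the size of the matrix and with the accuracy sought. We show that a fixed precision is enough. Suppose that each vector is replaced, just before the multiplication, by any vector within relative distance $u<1$, possibly chosen by an adversary who knows the matrix. Suppose also that the algorithm sees the replacement, and that the multiplication itself and all other arithmetic are exact. For any $m\times n$ matrix with $m\le n$, our algorithm finds, with probability at least $1-\delta$, an approximation of rank at most $k$ with spectral-norm error at most $(1+\varepsilon)\max(\sigma_{k+1},\delta\sigma_1)$. It uses $O(k(1-u)^{-1}\varepsilon^{-1/2}\log(m/(\varepsilon\delta)))$ matrix-vector products. When $u$ is fixed and $1/(\varepsilon\delta)$ is at most polynomial in $m$, this matches the bound for block Krylov iteration without rounding. In particular, every entry of every vector may be rounded to a signed power of two. The main device is to magnify each rounding error, rotate it at random, and add it back.

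**Key words.** PCA, low rank, mixed precision, inexact Krylov method, power method

**AMS subject classifications.** 65F15, 65G50, 68W20

## 1. Introduction

Principal component analysis summarizes a data set by a few directions, and finding them means approximating a large matrix by one of low rank. The expensive part of this computation is the multiplication of the matrix by vectors, which becomes cheaper as the vectors carry fewer digits. This paper asks how many digits they need.

Let $A$ be a real $m\times n$ matrix with $m\le n$ and singular values $\sigma_1\ge\dots\ge\sigma_m$. No matrix of rank $k$ is closer to $A$ than $\sigma_{k+1}$ in the spectral norm. Rokhlin, Szlam, and Tygert [20] showed that $i$ steps of subspace iteration from a random start produce a rank-$k$ matrix $\tilde A$ with

$$\|A-\tilde A\|\le C\,m^{1/(4i+2)}\,\sigma_{k+1}, \tag{1.1}$$

where $C$ depends on the parameters of their algorithm. They also proposed a block Krylov variant. Musco and Musco [16] proved that this variant reaches the error $(1+\varepsilon)\sigma_{k+1}$ after

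$$O(k\,\varepsilon^{-1/2}\log m) \tag{1.2}$$

matrix-vector products. For $k=1$ and $m\ge\varepsilon^{-3}$, the order (1.2) is optimal among algorithms that access $A$ through such products [4]; see [22] and [24] for related lower bounds.

These theorems assume exact arithmetic. The matrices that motivated [20] can be approximated to only a few digits, so one might hope to work with only a few digits. The obstacle is that a random unit vector has a component of about $m^{-1/2}$ along the leading singular vector. A relative error $u\gg m^{-1/2}$ can erase this component at every step.

Accordingly, the analysis of Hardt and Price [9], applied to worst-case errors with $k=1$ and relative gap $\varepsilon$, needs $u$ of order $\varepsilon/\sqrt m$. For $m=10^6$ and $\varepsilon=.01$ this is $10^{-5}$, whereas common 8-bit floating-point formats have $u\ge 2^{-4}$. The finite-precision analyses in [10] and [17] likewise use a number of bits that grows with the dimension. The theory of inexact Krylov methods [23] relaxes the accuracy only as the iteration converges. One can always split a vector into several short ones and multiply each separately, as in [19], but this multiplies (1.2) by a further logarithm. The obstacle is real even for rounding to nearest: at any fixed precision, the power method can stagnate forever on a large matrix whose eigenvalues are 2 and 1 (Proposition 5.1).

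We describe an algorithm that needs no growth in the precision of the vectors. Suppose that, whenever the algorithm wants to multiply a vector $x$, it is given instead some $\hat x$ with $\|\hat x-x\|\le u\|x\|$, together with the product of the matrix and $\hat x$. For any $u<1$ and any rule for choosing $\hat x$ that does not foresee the algorithm's random numbers, the algorithm outputs a singular value decomposition (SVD) of rank at most $k$ such that

$$\|A-U\Sigma V^{\rm T}\|\le(1+\varepsilon)\max(\sigma_{k+1},\,\delta\sigma_1) \tag{1.3}$$

with probability at least $1-\delta$. The number of products is

$$O\!\left(\frac{k}{(1-u)\sqrt\varepsilon}\,\log\frac{m}{\varepsilon\delta}\right), \tag{1.4}$$

with an absolute implied constant (Theorem 4.2). No gap between singular values is assumed. The precision $u$ may be chosen independently of $m$, $n$, $k$, $\varepsilon$, and $\sigma_1/\sigma_{k+1}$. Rounding each entry to the nearest signed power of two gives $u=1/3$. Truncation, the dropping of small entries, and inexact linear solves (Remark 4.3) are covered too.

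The result has three restrictions.

1. The algorithm must see $\hat x$. This is automatic when it does the rounding itself, and it is necessary: otherwise exponentially many products are required (Proposition 5.2).
2. Only the vectors being multiplied are rounded. The product with the rounded vector, and all work not involving $A$, are treated as exact. This idealizes a machine with short operands and long accumulators.
3. The directions are found one after another. The algorithm matches block Krylov iteration in the number of products, but makes on the order of $k$ times as many passes over $A$.

Our method iterates on three columns at once. It multiplies each rounding error by a random $3\times3$ orthogonal matrix and adds the result to the next iterate, with a weight exceeding the error's own influence on the wanted component. An error that is small along the leading singular vector does little harm. An error that is large along it supplies the very component that it removed. Newton's shell theorem shows that the two contributions are unlikely to cancel. We have not seen this device elsewhere.

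The other ingredients are known. Deterministic error feedback and the rounding of differences are standard in optimization [11], [21], and can preserve accelerated rates for convex problems [15]. Compression has also been studied for escaping saddle points [3] and for distributed PCA [1]. Stochastic rounding [7] is another remedy for stagnation, but it requires control over the rounding rule. Our first iteration modifies the randomized power method of [8] and [13], and our second modifies Nesterov's recurrence [18]. We analyze the latter by a small-gain argument of the kind used in [14], and by the principle from [6] that a run which misbehaves certifies negative curvature. Extracting one direction at a time at the Krylov rate goes back to [2].

Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $I$ is an identity matrix, and $\mathbf E$ denotes expectation.

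Section 2 fixes the model and records elementary facts. Section 3 presents the two iterations and their guarantees. Section 4 assembles them into the algorithm. Section 5 gives examples that delimit the result, and the appendix, Section 6, proves the two lemmas of Section 3. The quickest way to see the idea is to read Lemmas 2.6 and 3.1, and then the short proof of the latter.

## 2. Preliminaries

Subsection 2.1 defines rounded products and some operations built from them. Subsection 2.2 concerns random vectors in three dimensions. Subsection 2.3 recalls an extension theorem for symmetric matrices.

### 2.1. Rounded products

**Definition 2.1.** Suppose that $0<u<1$. In a *rounded product*, the algorithm presents a vector $x\in\mathbb R^n$ and receives $\hat x$ and $A\hat x$, or presents $x\in\mathbb R^m$ and receives $\hat x$ and $A^{\rm T}\hat x$, where

$$\|\hat x-x\|\le u\,\|x\|. \tag{2.1}$$

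The vector $\hat x$ may depend in any measurable way on $A$, on $x$, on the history of the computation, and on randomness of its own. It may depend on random numbers that the algorithm has already drawn, but not on those drawn later.

A *product of accuracy $\eta$* is the same operation with $\eta$ in place of $u$. The next lemma is the usual splitting of a vector into short pieces.

**Lemma 2.2.** *Suppose that $0<\eta<1$. Then, a product of accuracy $\eta$ can be obtained from $\lceil\ln(1/\eta)/(1-u)\rceil$ rounded products.*

*Proof.* Put $r_0=x$. For $j=0,1,\dots$, present $r_j$ and put $r_{j+1}=r_j-\hat r_j$. The sum $\hat x=\hat r_0+\dots+\hat r_{l-1}$ has a known product, and $\|x-\hat x\|=\|r_l\|\le u^l\|x\|\le e^{-(1-u)l}\|x\|$. ∎

We will need high accuracy only occasionally, in the following form.

**Lemma 2.3.** *Suppose that $0<\eta<1$, $z\in\mathbb R^n$ is a unit vector, and $0\le\nu\le\|A\|^2$. Then, three products of accuracy $\eta$ yield $\hat z$, $A\hat z$, $\hat w$, and $A\hat w$, where*

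$$\|\hat z-z\|\le\eta,\qquad \|\hat w-(A^{\rm T}A-\nu I)z\|\le7\eta\|A\|^2. \tag{2.2}$$

*Proof.* Present $z$, then $p=A\hat z$, then $w=A^{\rm T}\hat p-\nu z$. Since $\|p\|\le2\|A\|$, we have $\|\hat p-Az\|\le3\eta\|A\|$. Hence $\|w-(A^{\rm T}A-\nu I)z\|\le3\eta\|A\|^2$. Since $\|A^{\rm T}A-\nu I\|\le\|A\|^2$, we also have $\|w\|\le4\|A\|^2$, and so $\|\hat w-w\|\le4\eta\|A\|^2$. ∎

The algorithm keeps a matrix $Q$ with $n$ rows and orthonormal columns (possibly none), together with $AQ$. To *adjoin* a vector $\hat w$ for which $A\hat w$ is known means to add it to the range of $Q$ by a Gram–Schmidt step, updating $AQ$ by linearity. Given $Q$, we write

$$B=A(I-QQ^{\rm T}),\qquad S=\begin{pmatrix}0&B\\B^{\rm T}&0\end{pmatrix}. \tag{2.3}$$

**Observation 2.4.** We have $B\hat x=A\hat x-(AQ)Q^{\rm T}\hat x$ and $B^{\rm T}\hat p=(I-QQ^{\rm T})A^{\rm T}\hat p$. Therefore, for any $(m+n)\times3$ matrix $X$, six products of accuracy $\eta$ yield $\hat X$ and $S\hat X$ with $\|\hat X-X\|_F\le\eta\|X\|_F$. We call this *presenting $X$ with accuracy $\eta$*.

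A *witness at level $s$* is a unit vector $z\in\mathbb R^n$ with $Q^{\rm T}z=0$ and $\|Az\|\ge s$. Any vector that $S$ stretches provides one.

**Lemma 2.5.** *Suppose that $s>0$, that $y\ne0$ and $Sy$ are known, and that $\|Sy\|\ge s\|y\|$. Then, a witness at level $s$ can be computed without further products.*

*Proof.* Write $y=(p,x)$ with $p\in\mathbb R^m$. Either $x\ne0$ and $\|Bx\|\ge s\|x\|$, or $p\ne0$ and $\|B^{\rm T}p\|\ge s\|p\|$. In the second case replace $x$ by $B^{\rm T}p$, so that $\|Bx\|\ge p^{\rm T}Bx/\|p\|=\|x\|^2/\|p\|\ge s\|x\|$. In either case, normalize $(I-QQ^{\rm T})x$. ∎

### 2.2. Random vectors in three dimensions

A *random rotation* is a $3\times3$ matrix drawn from the uniform distribution on the orthogonal group, independently of all that came before. The equality in the next lemma is Newton's shell theorem.

**Lemma 2.6.** *Suppose that $a$ and $b$ are row vectors in $\mathbb R^3$, and that $\Omega$ is a random rotation. Suppose further that $p,q\ge0$ and $0<r\le p\|a\|+q\|b\|$. Then,*

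$$\mathbf E\,\frac1{\|a+b\,\Omega\|}=\frac1{\max(\|a\|,\|b\|)}\le\frac{p+q}{r}. \tag{2.4}$$

*Proof.* The equality is clear if $a$ or $b$ is zero. Otherwise the cosine of the angle between $a$ and $b\Omega$ is uniform on $[-1,1]$, so the expectation is

$$\frac12\int_{-1}^1\frac{dc}{\sqrt{\|a\|^2+\|b\|^2+2c\|a\|\|b\|}}=\frac{\|a\|+\|b\|-\big|\|a\|-\|b\|\big|}{2\|a\|\|b\|}.$$

The inequality holds because $r\le(p+q)\max(\|a\|,\|b\|)$. ∎

A *random start* is an $(m+n)\times3$ matrix $G$ whose first $m$ rows have fresh independent standard normal entries and whose other rows are zero. The next lemma bounds how nearly it can miss the leading eigenvector of $S$.

**Lemma 2.7.** *Suppose that $B\ne0$, and that $v=(p,x)/\sqrt2$, where $p$ and $x$ are a leading pair of unit singular vectors of $B$. Then, $Sv=\|B\|v$, and a random start satisfies*

$$\mathbf E\,\frac{\|G\|_F}{\|v^{\rm T}G\|}\le\sqrt{6m}. \tag{2.5}$$

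*Proof.* The first claim is immediate. We have $\mathbf E\|G\|_F^2=3m$. Also, $2\|v^{\rm T}G\|^2$ is chi-squared with three degrees of freedom, so $\mathbf E\|v^{\rm T}G\|^{-2}=2$. Apply the Cauchy–Schwarz inequality. ∎

### 2.3. Extension from a subspace

The next lemma is a finite-dimensional case of a theorem of Krein [12].

**Lemma 2.8.** *Suppose that $S$ is symmetric, $\tau>0$, and $H=(I-S/\tau)/2$. Suppose further that $\|Sy\|\le\tau\|y\|$ for all $y$ in a subspace $\mathcal Y$. Then, some symmetric matrix $H'$ with eigenvalues in $[0,1]$ agrees with $H$ on $\mathcal Y$.*

*Proof.* Since $S/\tau=I-2H$, the hypothesis says that $\|Hy\|^2\le y^{\rm T}Hy$ on $\mathcal Y$. Let the columns of $Z$ be a basis of $\mathcal Y$, and put $K=Z^{\rm T}HZ$. Then $Z^{\rm T}H^2Z\preceq K$. In particular, $K$ is positive semidefinite, and $HZ$ vanishes on its null space.

Put $H'=HZK^+Z^{\rm T}H$, where $K^+$ is the pseudoinverse. This matrix is positive semidefinite, and $H'Z=HZK^+K=HZ$. Its norm equals that of $(K^+)^{1/2}Z^{\rm T}H^2Z(K^+)^{1/2}$, which is at most 1. ∎

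## 3. Mathematical apparatus

This section presents two iterations that search for witnesses. In both, $Q$ is fixed, and $B$ and $S$ are as in (2.3).

The *basic iteration* has parameters $i$ and $\eta$. Let $X_0$ be a random start. For $t=0,\dots,i-1$:

1. Present $X_t$ with accuracy $\eta$, obtaining $\hat X_t$ and $S\hat X_t$. Put $E_t=X_t-\hat X_t$.
2. Put $s_t=\|S\hat X_t\|_F/\|\hat X_t\|_F$ and $Z_t=S\hat X_t/s_t$. If $S\hat X_t=0$, put $s_t=0$ and $Z_t=0$ instead.
3. Draw a random rotation $\Omega_t$, and put
$$X_{t+1}=Z_t+\eta^{-1/2}E_t\,\Omega_t. \tag{3.1}$$

The output is $s=\max_t s_t$, which never exceeds $\|B\|$. If $s>0$, then Lemma 2.5 applies to some column of some $\hat X_t$, and we also output a witness at level $s$.

Without rounding errors this is the power method. The next lemma, proved in Section 6, says that rounding changes its rate by only $O(\sqrt\eta)$, whatever the dimension.

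**Lemma 3.1.** *Suppose that $B\ne0$, $i$ is a positive integer, $0<\eta<1$, and $\gamma>0$. Then, the basic iteration outputs $s\le\gamma\|B\|$ with probability at most*

$$\sqrt{6m}\,\big((\gamma+\sqrt\eta)(1+\sqrt\eta+\eta)\big)^i. \tag{3.2}$$

The basic iteration resolves $\|B\|$ only to a relative accuracy of about $\sqrt\eta$. The second iteration removes this limit by rounding increments rather than iterates, and it attains the Krylov rate.

The *accelerated iteration* has parameters $i$, $\tau$, and $\beta$. Put $H=(I-S/\tau)/2$ and $Y_0=\hat Y_0=E_0=0$, and let $Y_1=G$ be a random start. For $t=1,\dots,i$:

1. Present $Y_t-\hat Y_{t-1}$ with accuracy $1/64$, obtaining its rounded version $D_t$ and $SD_t$.
2. Put $\hat Y_t=\hat Y_{t-1}+D_t$ and $E_t=Y_t-\hat Y_t$. The matrix $H\hat Y_t$ is known by linearity.
3. Draw a random rotation $\Omega_t$, and put
$$Y_{t+1}=2Y_t-Y_{t-1}-H(2\hat Y_t-\hat Y_{t-1})+\beta E_t\,\Omega_t. \tag{3.3}$$

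Let $\mathcal Y$ be the span of the columns of $D_1,\dots,D_i$. The action of $S$ on $\mathcal Y$ is known, so an SVD gives the maximum of $\|Sy\|/\|y\|$ over $\mathcal Y$. If the maximum exceeds $\tau$, output a witness at level $\tau$, using Lemma 2.5.

The next lemma, also proved in Section 6, bounds the chance that no witness appears.

**Lemma 3.2.** *Suppose that $i$ is a positive integer, $0<\beta\le2$, and $\alpha=\beta/16$. Suppose further that $\|B\|>\tau>0$, and that*

$$\theta=\sqrt{\frac{\|B\|-\tau}{\|B\|+\tau}}\quad\text{satisfies}\quad\frac\beta4\le\theta\le\frac\beta2. \tag{3.4}$$

*Then, the accelerated iteration outputs no witness with probability at most*

$$15\sqrt m\;\alpha^{-2}e^{-2\alpha i}. \tag{3.5}$$

Section 4 uses the two lemmas only through the following corollary.

**Corollary 3.3.** *Suppose that $0<\varphi\le1/2$, $0<\rho\le1$, and $\tau>0$. Then, there are two procedures with the following properties.*

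(a) *An* estimate *uses $O(\log(m/\varphi))$ products of accuracy $1/64$. It outputs a number $s\le\|B\|$, and a witness at level $s$ if $s>0$. We say that it errs if $s<\|B\|/2$.*

(b) *A* test *with threshold $\tau$ and tolerance $\rho$ uses $O(\rho^{-1/2}\log(m/(\rho\varphi)))$ products of accuracy $1/64$. It outputs either a witness at level $\tau$ or nothing. We say that it errs if it outputs nothing although $\|B\|>(1+\rho)\tau$.*

*Conditionally on the past, each procedure errs with probability at most $\varphi$.*

*Proof.* Neither procedure can err if $B=0$. For (a), take $\gamma=1/2$ and $\eta=1/64$ in Lemma 3.1. The base of the power in (3.2) is then $365/512<3/4$.

For (b), run the accelerated iteration once for each power of two $\beta$ in $[\sqrt\rho,2]$, with

$$i=\Big\lceil\frac1{2\alpha}\ln\frac{15\sqrt m}{\alpha^2\varphi}\Big\rceil.$$

The values $1/\alpha$ form a geometric progression, which gives the stated cost. If $\|B\|>(1+\rho)\tau$, then $\rho/4\le\theta^2<1$. The least power of two $\beta\ge2\theta$ therefore lies in $[\sqrt\rho,2]$ and satisfies (3.4). ∎

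## 4. Description of the algorithm

Subsection 4.1 builds an approximation for a prescribed error. Subsection 4.2 finds the right error to prescribe and proves the main theorem. Subsection 4.3 counts the operations.

### 4.1. Approximation to a prescribed error

Fix $k$, an accuracy $\eta$, and a value of $\varphi$ for the tests. A *trial* with threshold $\tau>0$ and tolerance $\rho\in(0,1)$ starts from an empty $Q$. For $j=1,\dots,k+1$:

1. Run a test with threshold $\tau$ and tolerance $\rho$. If it outputs nothing, stop, *accept*, and return $Q$.
2. Otherwise, call the witness $z_j$. If $j=k+1$, stop, *reject*, and return $Q$.
3. Apply Lemma 2.3 to $z_j$ with $\nu=(1-\rho)\tau^2$, and adjoin the resulting $\hat w_j$ to $Q$.

Lemma 2.3 applies because the witness shows that $\tau\le\|A\|$. The matrix $Q$ never has more than $k$ columns. The next lemma interprets the two outcomes.

**Lemma 4.1.** *Suppose that $k<m$, that no test errs during a trial, and that*

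$$7k\eta\|A\|^2<\rho\tau^2. \tag{4.1}$$

*Then, acceptance implies $\|A-AQQ^{\rm T}\|\le(1+\rho)\tau$, and rejection implies $\sigma_{k+1}>(1-\rho)\tau$.*

*Proof.* The first claim says that the last test did not err.

For the second, put $K=A^{\rm T}A-(1-\rho)\tau^2I$ and $Z=(z_1,\dots,z_{k+1})$. Each diagonal entry of $Z^{\rm T}KZ$ is at least $\rho\tau^2$. For $l>j$, the witness $z_l$ is orthogonal to $\hat w_j$, so (2.2) gives $|z_l^{\rm T}Kz_j|\le7\eta\|A\|^2$. By (4.1), the symmetric matrix $Z^{\rm T}KZ$ is strictly diagonally dominant, hence positive definite. Thus $K$ has at least $k+1$ positive eigenvalues, and $\sigma_{k+1}>\sqrt{1-\rho}\,\tau\ge(1-\rho)\tau$. ∎

### 4.2. The algorithm

Given $k$, $\varepsilon$, and $\delta$, put

$$\eta=\frac{\varepsilon\delta^2}{2500\,k},\qquad J=\Big\lceil\log_{4/3}\frac{15}\varepsilon\Big\rceil,\qquad\varphi=\frac{\delta}{(k+1)(J+2)}. \tag{4.2}$$

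Steps 1 and 2 below locate the attainable error within a factor of 4, and Step 3 narrows it down. Steps 4 and 5 produce the approximation.

1. Start from an empty $Q$. For $j=1,\dots,k+1$, run an estimate, obtaining $s^{(j)}$ and a witness $z_j$; then apply Lemma 2.3 to $z_j$ with $\nu=0$, and adjoin both $\hat z_j$ and $\hat w_j$. If some $s^{(j)}$ is zero, end this step at once. If $s^{(1)}=0$, output the zero matrix and halt.

2. Let $s$ be the least of the $s^{(j)}$. Let $r$ be the $(k+1)$st greatest singular value of $AQ$, or 0 if $Q$ has at most $k$ columns. Put
$$b_0=\max(r+2s,\ \delta s^{(1)}),\qquad a_0=\max(b_0/4,\ \delta s^{(1)}). \tag{4.3}$$

3. Start from $[a,b]=[a_0,b_0]$. While $b-a>\varepsilon a_0/5$, run a trial with
$$\tau=\frac{a+b}2,\qquad\rho=\frac{b-a}{4b_0}. \tag{4.4}$$
Discard the top quarter of $[a,b]$ if the trial accepts, and the bottom quarter if it rejects.

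4. Run a trial with $\rho=\varepsilon/5$ and $\tau=b/(1-\rho)$. Let $Q$ be the matrix that it returns.

5. Compute an SVD $AQ=U\Sigma W^{\rm T}$ of the known matrix $AQ$, and put $V=QW$.

The main result is the following theorem.

**Theorem 4.2.** *Suppose that $k$, $m$, and $n$ are positive integers with $k<m\le n$, and that $0<u<1$, $0<\varepsilon\le1$, and $0<\delta\le1/2$. Suppose further that a real $m\times n$ matrix $A$ is accessed through rounded products as in Definition 2.1, and that all other arithmetic is exact.*

*Then, the output of the algorithm has rank at most $k$, and*

$$\|A-U\Sigma V^{\rm T}\|\le(1+\varepsilon)\max(\sigma_{k+1},\,\delta\sigma_1) \tag{4.5}$$

*with probability at least $1-\delta$. On every run, the number of rounded products is bounded by (1.4).*

*Proof.* We prove (4.5) here and count the products in Subsection 4.3. We may assume that $A\ne0$.

Since $b_0-a_0\le3a_0$, Step 3 runs at most $J$ trials. There are thus at most $(k+1)(J+2)$ estimates and tests in all. With probability at least $1-\delta$ none of them errs, and we assume this from now on. In particular, $\|A\|/2\le s^{(1)}\le\|A\|$. Put

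$$\mu=\max(\sigma_{k+1},\,\delta s^{(1)}).$$

We first show that

$$a_0\le\mu\le b_0. \tag{4.6}$$

Enlarging the range of $Q$ cannot increase $\|A-AQQ^{\rm T}\|$. Hence this norm is at most $2s$ at the end of Step 1. It follows that $r\le\sigma_{k+1}\le r+2s$, and so $\mu\le b_0$.

If $s>0$, put $Z=(z_1,\dots,z_{k+1})$. For $l>j$, the witness $z_l$ is orthogonal to $\hat z_j$ and $\hat w_j$. By (2.2),

$$|z_l^{\rm T}z_j|\le\eta,\qquad|z_l^{\rm T}A^{\rm T}Az_j|\le7\eta\|A\|^2.$$

Choose a unit vector $c\in\mathbb R^{k+1}$ such that $Zc$ is orthogonal to the $k$ leading right singular vectors of $A$. Gershgorin's theorem, applied to $Z^{\rm T}A^{\rm T}AZ$ and $Z^{\rm T}Z$, gives

$$s^2-7k\eta\|A\|^2\le\|AZc\|^2\le\sigma_{k+1}^2\|Zc\|^2\le\sigma_{k+1}^2(1+k\eta).$$

By (4.2), therefore, $s^2\le\sigma_{k+1}^2+8k\eta\|A\|^2\le2\mu^2$. This also holds if $s=0$. Thus $b_0\le(1+2\sqrt2)\mu<4\mu$, which proves (4.6).

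Every trial has $\rho\ge\varepsilon/80$ and $\tau\ge a_0\ge\delta\|A\|/2$. Hence $\rho\tau^2\ge\varepsilon\delta^2\|A\|^2/320$, and (4.1) follows from (4.2).

Next, $\mu$ remains in $[a,b]$ throughout Step 3. Indeed, (4.4) gives $\rho\tau\le(b-a)/4$. If a trial accepts, then $\sigma_{k+1}\le(1+\rho)\tau$ by Lemma 4.1, because $AQQ^{\rm T}$ has rank at most $k$. Since also $\delta s^{(1)}\le\tau$, we get $\mu\le\tau+(b-a)/4$. If the trial rejects, then $\mu>(1-\rho)\tau\ge\tau-(b-a)/4$.

At the end of Step 3, we thus have $\mu\le b\le(1+\varepsilon/5)\mu$. The trial in Step 4 cannot reject, since that would imply $\sigma_{k+1}>b$. So it accepts, and

$$\|A-AQQ^{\rm T}\|\le\frac{(1+\varepsilon/5)^2}{1-\varepsilon/5}\,\mu\le(1+\varepsilon)\mu.$$

As $U\Sigma V^{\rm T}=AQQ^{\rm T}$ and $s^{(1)}\le\sigma_1$, this gives (4.5). ∎

**Remark 4.3.** Inexact linear solves are rounded products. Suppose that $A=M^{-1}$, and that a solver returns, for any $x$, some $y$ with $\|x-My\|\le u\|x\|$, and likewise for $M^{\rm T}$. Then $\hat x=My$ is computable, and $A\hat x=y$ exactly. Theorem 4.2 therefore approximates the part of $M^{-1}$ belonging to the $k$ least singular values of $M$, from a random start, with (1.4) solves at one fixed tolerance such as $u=1/2$. The solver may be nonlinear and may change from call to call.

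### 4.3. Computational costs

Put $L=\ln(m/(\varepsilon\delta))$. By (4.2), both $\ln(1/\eta)$ and $\ln(m/(\rho\varphi))$ are $O(L)$ for every tolerance $\rho$ that occurs. Lemma 2.2 and Corollary 3.3 give the following counts of rounded products.

1. Step 1 uses $O(kL/(1-u))$.
2. A trial with tolerance $\rho$ uses $O(k\rho^{-1/2}L/(1-u))$.
3. The tolerances in Step 3 decrease by a factor of $3/4$ each time and stay above $\varepsilon/80$. Hence Steps 3 and 4 together use $O(k\varepsilon^{-1/2}L/(1-u))$.
4. Steps 2 and 5 use none.

The sum is (1.4), which completes the proof of Theorem 4.2.

For fixed $u$, put $\ell=\varepsilon^{-1/2}L$. Each product is accompanied by $O(nk)$ other operations, and an accelerated iteration of length $i$ ends with factorizations costing $O(ni^2)$. With the customary operation count for an SVD, the total cost is

$$O(k\ell)\cdot C_{\rm round}+O\big(nk\ell\,(k+\ell)\big), \tag{4.7}$$

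where $C_{\rm round}$ is the cost of one rounded product. For a dense matrix with $k+\ell\ll m$, the rounded products account for most of the operations.

## 5. Examples

The examples in this section are analytic; we report no numerical experiments.

The first shows that ordinary rounding can defeat the ordinary power method. Let ${\rm fl}$ round each entry to the nearest number with a $d$-bit significand and an unrestricted exponent, and put $u=2^{-d}$.

**Proposition 5.1.** *Suppose that $d$ is a fixed positive integer, $v=(1,\dots,1)^{\rm T}/\sqrt n$, and $A=I+vv^{\rm T}$. Suppose further that $x_0={\rm fl}(g)$ for a standard normal vector $g$, and that $x_{t+1}={\rm fl}(Ax_t)$, with the product formed exactly.*

*Then, with probability tending to 1 as $n\to\infty$, we have $|v^{\rm T}x_t|\le4n^{-1/4}\|x_t\|$ for every $t$.*

*Proof.* Put $c=n^{-1/4}$ and $h=5c/u$. By Chebyshev's inequality, the following hold with probability tending to 1:

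- the mean of the entries of $x_0$ has magnitude at most $c$;
- at most $2hn$ entries have magnitude below $h$;
- at least $n/4$ entries have magnitude at least 1.

Multiplication by $A$ adds the current mean to every entry. Suppose that the mean has so far had magnitude at most $2c$. A representable number $x$ is at distance at least $u|x|$ from its neighbors, and $2c<uh/2$. So an entry of magnitude at least $h$ does not change. Any other entry moves by at most $4c\le h$ in a step, and therefore never exceeds $2h$ in magnitude.

The next mean thus differs from the initial mean by at most $2h\cdot3h$, which is at most $c$ for large $n$. By induction, the mean always has magnitude at most $2c$. Hence $|v^{\rm T}x_t|\le2c\sqrt n$, while $\|x_t\|\ge\sqrt n/2$. ∎

Rescaling the iterates by powers of two does not affect this conclusion.

The second example shows that the algorithm must see the rounded vectors.

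**Proposition 5.2.** *Suppose that Definition 2.1 is changed so that only the product, and not $\hat x$, is returned. Suppose further that $A=vv^{\rm T}$, where $v$ is a uniformly random unit vector in $\mathbb R^n$.*

*Then, there is a rounding rule under which any algorithm using $q$ products outputs a matrix within $1/4$ of $A$ with probability at most $2qe^{-nu^2/2}+2e^{-3n/8}$.*

*Proof.* Put $\hat x=x-(v^{\rm T}x)v$ if $|v^{\rm T}x|\le u\|x\|$, and $\hat x=x$ otherwise. For a fixed unit vector $x$, the probability that $|v^{\rm T}x|\ge c$ is at most $2e^{-nc^2/2}$ [5, Lemma 2.2].

Fix the algorithm's random numbers, and consider the run in which every answer is zero. The true run departs from it with probability at most $2qe^{-nu^2/2}$. If the output of the all-zero run is within $1/4$ of both $vv^{\rm T}$ and $v_0v_0^{\rm T}$, for a unit vector $v_0$, then $|v^{\rm T}v_0|\ge\sqrt3/2$. So that output succeeds with probability at most $2e^{-3n/8}$. ∎

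**Remark 5.3.** Growth like $1/(1-u)$ in (1.4) is also unavoidable. Keeping the $l$ largest entries of a vector in $\mathbb R^n$ is a rounding rule with $u=\sqrt{1-l/n}$. Let the $n\times n$ matrix $A$ be zero except for a 1 at a random place on the diagonal. Comparison with the all-zero run shows that $q$ products give an error of at most $1/4$ with probability at most $(ql+1)/n\le2q(1-u)+1/n$.

## 6. Appendix

Here we prove Lemmas 3.1 and 3.2. In both proofs, $v$ is the unit vector from Lemma 2.7. The symbol $\mathbf E_t$ denotes expectation over $\Omega_t$ alone, conditional on everything that precedes it. By Definition 2.1, the rounding error $E_t$ is fixed before $\Omega_t$ is drawn.

*Proof of Lemma 3.1.* Consider the row vectors $x_t=v^{\rm T}X_t$, $z_t=v^{\rm T}Z_t$, and $e_t=v^{\rm T}E_t$ in $\mathbb R^3$. Whether or not $s_t$ vanishes, we have $\|B\|\,v^{\rm T}\hat X_t=v^{\rm T}S\hat X_t=s_tz_t$. Together with (3.1), this gives

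$$x_t=\frac{s_t}{\|B\|}\,z_t+\sqrt\eta\,(\eta^{-1/2}e_t),\qquad x_{t+1}=z_t+(\eta^{-1/2}e_t)\,\Omega_t.$$

By Lemma 2.6 and induction, every $x_t$ is nonzero almost surely, and

$$\mathbf E_t\,\frac1{\|x_{t+1}\|}\le\Big(\frac{s_t}{\|B\|}+\sqrt\eta\Big)\frac1{\|x_t\|}. \tag{6.1}$$

For every value of $\Omega_t$,

$$\|X_{t+1}\|_F\le\|\hat X_t\|_F+\eta^{-1/2}\|E_t\|_F\le(1+\eta+\sqrt\eta)\|X_t\|_F. \tag{6.2}$$

Let $R_t=\|X_t\|_F/\|x_t\|$ if $s_j\le\gamma\|B\|$ for all $j<t$, and let $R_t=0$ otherwise. By (6.1) and (6.2),

$$\mathbf E_tR_{t+1}\le(\gamma+\sqrt\eta)(1+\sqrt\eta+\eta)\,R_t. \tag{6.3}$$

Lemma 2.7 gives $\mathbf ER_0\le\sqrt{6m}$. If $s\le\gamma\|B\|$, then $R_i\ge1$. Markov's inequality now gives (3.2). ∎

*Proof of Lemma 3.2.* The proof has two parts. A certain combination of the components along $v$ grows quickly, whatever the rounding errors are. On any run that yields no witness, however, the iterates as a whole grow slowly.

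*Growth along $v$.* By (3.4), $v^{\rm T}H=-\theta^2(1-\theta^2)^{-1}v^{\rm T}$. Put $y_t=v^{\rm T}Y_t$ and $e_t=v^{\rm T}E_t$. Substituting $\hat Y_t=Y_t-E_t$ in (3.3) gives

$$y_{t+1}=\frac{2y_t-y_{t-1}-\theta^2(2e_t-e_{t-1})}{1-\theta^2}+\beta e_t\Omega_t. \tag{6.4}$$

For $t=1,\dots,i+1$, define

$$\psi_t=y_t-\frac{y_{t-1}-\theta^2e_{t-1}}{1+\theta}. \tag{6.5}$$

Then $\psi_1=v^{\rm T}G$. Comparing the coefficients of $y_t$, $y_{t-1}$, $e_t$, and $e_{t-1}$ shows that (6.4) is equivalent to

$$\psi_{t+1}=\frac{\psi_t-\theta^2e_t}{1-\theta}+\beta e_t\Omega_t. \tag{6.6}$$

Apply Lemma 2.6 with $a=(\psi_t-\theta^2e_t)/(1-\theta)$ and $b=\beta e_t$, noting that $\psi_t=(1-\theta)a+(\theta^2/\beta)b$. Every $\psi_t$ is nonzero almost surely, and

$$\mathbf E_t\,\frac1{\|\psi_{t+1}\|}\le\Big(1-\theta+\frac{\theta^2}\beta\Big)\frac1{\|\psi_t\|}\le\frac{1-3\alpha}{\|\psi_t\|}.$$

The last step uses $\theta-\theta^2/\beta\ge3\beta/16$ for $\beta/4\le\theta\le\beta/2$. Iterating, and then applying Lemma 2.7, we obtain

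$$\mathbf E\,\frac{\|G\|_F}{\|\psi_{i+1}\|}\le\sqrt{6m}\,(1-3\alpha)^i. \tag{6.7}$$

*Growth on a run with no witness.* Fix such a run; this part of the argument is deterministic. Lemma 2.8 provides a symmetric $H'$ with eigenvalues in $[0,1]$ that agrees with $H$ on $\mathcal Y$. The columns of every $\hat Y_t$ lie in $\mathcal Y$. Writing $F_t=E_t\Omega_t$, we therefore have

$$Y_{t+1}=2Y_t-Y_{t-1}-H'\big(2(Y_t-E_t)-(Y_{t-1}-E_{t-1})\big)+\beta F_t \tag{6.8}$$

for $1\le t\le i$. Put $E_t=F_t=0$ for $t>i$, and use (6.8) to define $Y_t$ for all $t$. Put $P_t=Y_t-Y_{t-1}$.

For a sequence $X_1,X_2,\dots$ of matrices, write

$$X(\zeta)=\sum_{t\ge1}X_t\zeta^t,\qquad N(X)=\Big(\sum_{t\ge1}(1-\alpha)^{2t}\|X_t\|_F^2\Big)^{1/2}.$$

By Parseval's identity, $N(X)$ is the root mean square of $\|X(\zeta)\|_F$ over the circle $|\zeta|=1-\alpha$.

Put $\omega=1-\zeta$, so that $P(\zeta)=\omega Y(\zeta)$ and $2\zeta-\zeta^2=1-\omega^2$. Multiplying (6.8) by $\zeta^{t+1}$ and summing over $t\ge1$ gives the identity of formal power series

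$$\big(\omega^{-1}H'+\omega(I-H')\big)P(\zeta)=\zeta G+\beta\zeta F(\zeta)+(2\zeta-\zeta^2)H'E(\zeta). \tag{6.9}$$

For $|\zeta|<1$ we have ${\rm Re}\,\omega^{-1}>1/2$ and ${\rm Re}\,\omega\ge1-|\zeta|$. Each eigenvalue $h$ of $H'$ thus satisfies

$$\big|\omega^{-1}h+\omega(1-h)\big|\ge\frac h2+(1-h)(1-|\zeta|)>0. \tag{6.10}$$

The right-hand side of (6.9) is a polynomial. So $P(\zeta)$ and $Y(\zeta)$ are rational functions with no poles in the open unit disc, and $N(P)$ and $N(Y)$ are finite.

On the circle $|\zeta|=1-\alpha$, the lower bound in (6.10) is at least $\max(h/2,\alpha)$, since $\alpha\le1/8$. Also $|2\zeta-\zeta^2|\le3$. Solving (6.9) in an orthonormal eigenbasis of $H'$ yields

$$\|P(\zeta)\|_F\le\frac{\|G\|_F+\beta\|F(\zeta)\|_F}\alpha+6\|E(\zeta)\|_F.$$

Take the root mean square over the circle. Since $N(F)=N(E)$ and $\beta=16\alpha$,

$$N(P)\le\frac{\|G\|_F}\alpha+22\,N(E). \tag{6.11}$$

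The matrix presented at step $t$ is $Y_t-\hat Y_{t-1}=P_t+E_{t-1}$, and its rounding error is $E_t$. Hence $\|E_t\|_F\le(\|P_t\|_F+\|E_{t-1}\|_F)/64$, and this holds trivially for $t>i$ as well. It follows that $N(E)\le N(P)/63$. Inserting this into (6.11), and using $|\omega|\ge\alpha$ on the circle, we find that

$$N(P)\le\frac{2\|G\|_F}\alpha,\qquad N(Y)\le\frac{2\|G\|_F}{\alpha^2},\qquad N(E)\le\frac{\|G\|_F}{\alpha^2}.$$

By (6.5), every run with no witness therefore satisfies

$$\|\psi_{i+1}\|\le\|Y_{i+1}\|_F+\|Y_i\|_F+\|E_i\|_F\le\frac{5\,\|G\|_F}{\alpha^2(1-\alpha)^{i+1}}. \tag{6.12}$$

By (6.7) and Markov's inequality, the probability of (6.12) is at most

$$\frac{5\sqrt{6m}}{\alpha^2(1-\alpha)}\Big(\frac{1-3\alpha}{1-\alpha}\Big)^i\le15\sqrt m\;\alpha^{-2}e^{-2\alpha i}.$$

This is (3.5). ∎
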